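# THE LIMITS OF BOUNDARY ESTIMATION BY CONTOURS OF THE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mu's algorithm for boundary estimation on an $n\times n$ lattice returns a level set of the raw observations. We study how accurate any estimate can be if its change-curve consists of contours of the raw data, interpolated linearly on the six-neighbor triangulation. The noise is iid with a regular density, the jump in mean is $\kappa\le1$, and the area of the region is bounded away from 0 and 1. Put $\ell=\min(\kappa^{-4/3},n)$.

For every such region, the best set bounded by $K\le cn$ contours, at any levels, has expected error at least a constant times $\min(\ell/n,1/K)$. The best set bounded by any number of contours of one level has expected error at least $\ell^{43/48+o(1)}/n$. When the region and its complement are Lipschitz domains, the second bound is sharp, and the first is sharp in probability up to a factor $\log^2n$. For such regions, an $O(n^2)$ algorithm without tuning parameters attains the bound for $K=1$ up to a constant, so a single contour can be consistent if and only if $\kappa n^{3/4}\to\infty$. With normal noise and prior block averaging, $\kappa n\to\infty$ is enough.

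## 1. INTRODUCTION

In agriculture, epidemiology and remote sensing, an area of hot spots is often delineated by drawing a contour of the observations. This is fast, presumes no shape, and involves no smoothing. Mu [10] turned the idea into an estimator: among the sets $T_y$ on which the observations exceed $y$, choose the one that maximizes a criterion function.

Many refinements are possible. One may choose a better level, delete small components, fill holes, or combine contours of several levels. In each case the estimated change-curve is still made of contours of the data. This work finds the limit of such refinements.

We use the lattice design of [10]. The node $s=(i,j)\in V=\{1,\dots,n\}^2$ has location $s/n$ and pixel $(\frac{i-1}n,\frac in]\times(\frac{j-1}n,\frac jn]$. We observe
$$Y_s=\kappa\,\mathbb 1\{s/n\in\theta_0\}+\epsilon_s,\qquad 0<\kappa\le1, \tag{1}$$
where $\kappa$ may depend on $n$. The $\epsilon_s$ are iid with mean and median zero and finite variance. Their density is at most $1/2$ everywhere and at least $c_0>0$ on $[-1,1]$. The standard normal law is an example.

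A set $A$ of nodes is identified with the union of its pixels. With $\lambda$ denoting Lebesgue measure, its error is, as in [10],
$$e(A)=\lambda(A\triangle\theta_0)\wedge\lambda(A^c\triangle\theta_0).$$
Throughout, $\ell=\min(\kappa^{-4/3},n)$.

The obstacle is that, at scales below $\ell$ nodes, the noise surrounds many parts of the true change-curve with barriers that no contour of any level can cross. Our lower bounds (§3.4) therefore hold for each individual $\theta_0$ with area bounded away from 0 and 1, even if the contours are selected by someone who knows $\theta_0$. The upper bounds (§3.5 and §3.6) also require a regular change-curve.

## 2. LITERATURE REVIEW

### 2.1. Change-curve detecting methods

Carlstein & Krishnamoorthy [2] and Müller & Song [11] maximize a criterion over geometric candidates, and Korostelev & Tsybakov [7] develop the minimax theory for smooth boundaries. Mu [10] reduces the search to $n^2$ candidates by letting the data supply them. Data-driven candidates also appear in the upper level set scan of Patil & Taillie [14], the connected operators of Salembier & Serra [15], and the level-line edge detector of Desolneux et al. [4]. However, minimax theory does not say whether such a random family contains a good candidate.

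### 2.2. Percolation methods

Langovoy, Wittich & Davies [8] detect an object by thresholding on the triangular lattice so that the object is supercritical and the background is subcritical. Our algorithm borrows this idea.

The closest work is that of Arias-Castro & Grimmett [1], who study tests based on the largest cluster and on the upper level set scan. Their Theorem 4 gives, under a scaling hypothesis, a sufficient signal strength in terms of the correlation length exponent. For a region of side proportional to $n$, it corresponds to $n^{-3/4+o(1)}$. These results concern the power of particular tests.

Nolin [12] finds the width of the percolation front at one level when the density varies linearly. We know of no earlier lower bound on the estimation error that covers all levels and all selections of contours at once.

## 3. BOUNDARY ESTIMATE

The positive constants $c,C$ depend only on the noise law and on $\epsilon_0,M$ below, and $n$ exceeds such a constant. We write $a\asymp b$ for $cb\le a\le Cb$. Distances are in the supremum norm, and $S(z,r)$ is the closed box with center $z$ and radius $r$.

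### 3.1. Boundary candidates

Join two nodes if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This triangulates $Q=[1,n]^2$ by the triangular lattice. Let $h$ interpolate the $Y_s$ linearly on each triangle.

Fix a level $y$ that is not an observed value. A node is *black* if $Y_s>y$ and *white* otherwise. A *cluster* is a connected component of one color. A *contour* is a connected component of $\{h=y\}$, so it is a simple closed curve or an arc with both ends on $\partial Q$.

A contour splits $V$ into two *sides*. The nodes bordering it on either side form a connected set of one color, and each side is a connected union of clusters. Since every contour separates $Q$, the clusters and contours of one level are the vertices and edges of a tree.

We consider two random families of candidates.

- $\mathcal C_K$ consists of all Boolean combinations of the sides of at most $K$ contours, whose levels may differ.
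- $\mathcal L$ consists of all unions of clusters of a common, arbitrary level. It contains every $T_y$ and every set obtained from $T_y$ by deleting components or filling holes.

Put $e_K=\min_{A\in\mathcal C_K}e(A)$ and $e_{\mathcal L}=\min_{A\in\mathcal L}e(A)$.

Let $U_1,U_2$ be the interiors of $\theta_0$ and $(0,1]^2\setminus\theta_0$, and let $\Gamma=[0,1]^2\setminus(U_1\cup U_2)$. We use two regularity conditions.

**RC-A:** $\theta_0$ is Borel and $\epsilon_0<\lambda(\theta_0)<1-\epsilon_0$.

**RC-B:** $\lambda\{x\in[0,1]^2:\operatorname{dist}(x,\Gamma)\le t\}\le Mt$ for all $t>0$. Moreover, there are points $z_i\in U_i$ such that every $x\in U_i$ is joined to $z_i$ by a 1-Lipschitz path $\gamma:[0,T]\to U_i$ with $\gamma(0)=x$ and $\operatorname{dist}(\gamma(t),\Gamma)\ge t/M$.

The path condition is the usual John condition. RC-B holds when $U_1,U_2$ are Lipschitz domains, as for the circle in [10].

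From now on $U_i$ and $\Gamma$ are rescaled to lattice units, and $d(x)$ is the distance from $x$ to $\Gamma$. Then RC-B gives
$$\#\{s\in V:d(s)\le t\}\le Mn(t+1). \tag{2}$$
We also put $\eta=\epsilon_0/2$.

### 3.2. Criterion function

The criterion of [10] is $g_n(A)=n^{-4}|A||A^c|\,|\bar Y_A-\bar Y_{A^c}|$, where bars denote averages. We first show that its maximizer needs refinement.

**Lemma 3.2.1.** *Almost surely, the maximizers of $g_n$ are $T_{\bar Y}$ and its complement. Under RC-A and RC-B, with standard normal noise, fixed $\kappa$ and $a=\lambda(\theta_0)$,*
$$e(T_{\bar Y})\xrightarrow{p}a\,\Phi(-(1-a)\kappa)+(1-a)\,\Phi(-a\kappa)>0 .$$

*Proof.* We have $g_n(A)=n^{-2}|\sum_{s\in A}(Y_s-\bar Y)|$, which gives the first claim. By (2), the pixels meeting $\Gamma$ have total area $O(1/n)$, and $\bar Y\xrightarrow{p}a\kappa$. The Glivenko–Cantelli theorem in each region gives the displayed limit for $\lambda(T_{\bar Y}\triangle\theta_0)$. This limit is below $1/2$, so it is also the limit of $e(T_{\bar Y})$. □

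Thus the algorithm of [10] is not consistent. The consistency argument given there concerns a fixed VC class, whereas the class $\{T_y\}$ depends on the data.

### 3.3. Percolation estimates

We recall the facts we need about independent colorings of the triangular lattice. An *arm* is a path of one color. Let $\pi(k,r)$ be the probability of a black arm from $\partial S(0,k)$ to $\partial S(0,r)$ under fair colors, and let $\pi(r)=\pi(0,r)$. Radii are rounded down where necessary.

For $1\le k\le r$, let $F(k,r)$ be the event that, starting from neighbors of the origin, four disjoint arms of alternating colors reach distance $k$ and arms of both colors reach distance $r$. The four-arm requirement is dropped when $k=1$.

Put $L_\delta=\delta^{-4/3}$, and let $0<\delta\le2/5$.

**(P1)** $\pi(r)=r^{-5/48+o(1)}$. For $1\le k\le r$, we have $\pi(k)\pi(k,r)\asymp\pi(r)$ and $\pi(k)\le C(r/k)^{1/2}\pi(r)$.

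**(P2)** Suppose each node is black with a probability within $\delta$ of $1/2$, and $1\le k\le r\le8L_\delta$. For either color, a circuit in $S(0,2r)$ surrounding $S(0,r)$ has probability at least $c$, and an arm from $0$ to distance $r$ has probability at least $c\pi(r)$. Also,
$$P(F(k,r))\le Ck^{-5/4}(k/r)^{1/4}=Ck^{-1}r^{-1/4}.$$

**(P3)** Suppose one color has probability at most $1/2-\delta$ at every node. Then a box of radius $r$ contains a path of that color with diameter at least $r/40$ with probability at most $Ce^{-cr/L_\delta}$.

The exponent $5/48$ is due to Lawler, Schramm & Werner [9], and the exponents $1/4$, $5/4$ and $4/3$ to Smirnov & Werner [16]. Du et al. [5, §1.1] proved the last three power laws up to constants. In particular, the characteristic length is comparable to $L_\delta$. The remaining statements belong to Kesten's near-critical theory [6]; see Nolin [13, §§3.2, 4.5, 6.1, 7.4], where unequal probabilities are allowed.

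### 3.4. Lower bounds

Call a node *hot* if at least a fraction $\eta$ of its pixel lies in $\theta_0$, and *cold* if at least a fraction $\eta$ lies outside. Every node is hot or cold, possibly both. By RC-A there are at least $\eta n^2$ nodes of each kind. We will use the following observation.

> (∗) If $B\subseteq A$ or $B\subseteq A^c$, and $B$ has at least $u$ hot and $u$ cold nodes, then the pixels of $B$ contribute at least $\eta u/n^2$ to both $\lambda(A\triangle\theta_0)$ and $\lambda(A^c\triangle\theta_0)$.

**Lemma 3.4.1.** *Assume RC-A. For each integer $1\le r\le cn$ there are at least $cn/r$ nodes $z$ such that the boxes $S(z,8r)\subseteq Q$ are disjoint and each $S(z,2r)$ has at least $\eta r^2/4$ hot and $\eta r^2/4$ cold nodes.*

*Proof.* Let $m=\lfloor n/r\rfloor-20$, and tile $\{10r+1,\dots,10r+mr\}^2$ by $m^2$ blocks of side $r$. At most $42rn\le\eta n^2/2$ nodes are omitted. Call a block hot if it has at least $\eta r^2/4$ hot nodes, and define cold blocks likewise. Each block is hot or cold, and counting gives at least $\eta m^2/4$ blocks of each kind.

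Either all $m$ rows of blocks contain both kinds, or some row lacks one kind, say cold. In the second case that row is entirely hot, so every column with a cold block contains both kinds. There are at least $\eta m/4$ such columns.

In either case, at least $\eta m/4$ parallel lines of blocks contain both kinds. Each has a hot block and a cold block that are equal or adjacent. Take $z$ in one of these two blocks, and retain every twentieth such line. □

The main lower bound does not need the additive form (1).

**Theorem 3.4.1.** *Assume RC-A. Let the $Y_s$ be independent and continuously distributed, and suppose that some level $y_0$ satisfies $|P(Y_s>y_0)-\frac12|\le\delta\le\frac25$ for all $s$. For every integer $1\le r\le\min(L_\delta,cn)$, with probability at least $1-e^{-cn/r}$,*

1. *$e_K\ge cr/n$ for all $K\le cn/r$;*
2. *$e_{\mathcal L}\ge cr\pi(r)/n$.*

*Proof.* Take the boxes of Lemma 3.4.1 and color the nodes at level $y_0$.

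*Part 1.* Call $z$ *shielded* if $S(z,2r)$ is surrounded by a black circuit in $S(z,4r)\setminus S(z,2r)$ and by a white circuit in $S(z,8r)\setminus S(z,4r)$. The annuli are disjoint, so (P2) shows that this has probability at least $c$. Different boxes are independent. By Chernoff's bound, at least $c_1n/r$ centers are shielded, except with probability $e^{-cn/r}$.

We have $h>y_0$ along the black circuit and $h<y_0$ along the white one. A contour of any level therefore misses one of the two circuits. If it meets $S(z,2r)$, it is confined to $S(z,8r)$. Hence each contour meets at most one of the shielded inner boxes.

Let $A\in\mathcal C_K$ with $K\le c_1n/(2r)$. At least $c_1n/(2r)$ inner boxes meet none of the contours defining $A$, and the nodes of each such box lie wholly in $A$ or in $A^c$. By (∗), $e(A)\ge c(n/r)r^2/n^2=cr/n$.

*Part 2.* First let every node be black with probability $1/2-\delta$. Let $H$ be a set of at least $\eta r^2/4$ nodes of $S(z,2r)$. Let $X_H$ count the $x\in H$ that have a black arm to $\partial S(x,6r)$. By (P1) and (P2), $EX_H\ge cr^2\pi(r)$.

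Suppose two nodes $x,x'$ at distance $k\ge1$ are both counted. Then there are arms to the boundaries of the disjoint boxes $S(x,k/3)$ and $S(x',k/3)$. If $2k<6r$, there is also an arm from $\partial S(x,2k)$ to $\partial S(x,6r)$. By independence, monotonicity and (P1), the probability is at most $C\pi(k)\pi(r)$. So
$$EX_H^2\le Cr^2\pi(r)\Big(1+\sum_{k=1}^{4r}k\pi(k)\Big)\le C\big(r^2\pi(r)\big)^2 .$$
The Paley–Zygmund inequality gives $P(X_H\ge cr^2\pi(r))\ge c$.

Apply this to the hot nodes and to the cold nodes of $S(z,2r)$. By the Harris–FKG inequality, with probability at least $c$ both events hold and there is a black circuit in $S(z,4r)$ surrounding $S(z,2r)$. Every counted arm meets this circuit. Thus $S(z,8r)$ contains a connected black set with at least $cr^2\pi(r)$ nodes of each kind.

This event is increasing, so the probability bound also holds for the actual coloring. The same argument applies to white. By Chernoff's bound, except with probability $2e^{-cn/r}$, there are $cn/r$ disjoint black sets of this type and $cn/r$ disjoint white ones.

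Now let $A$ be a union of clusters at level $y$. If $y\le y_0$, each of the black sets lies in one cluster at level $y$. If $y>y_0$, each of the white sets does. In both cases (∗) gives $e(A)\ge cr\pi(r)/n$. Decreasing $c$ absorbs the sum of the three exceptional probabilities. □

**Corollary 3.4.1.** *In model (1), under RC-A and for $1\le K\le cn$,*
$$Ee_K\ge c\min\Big(\frac\ell n,\frac1K\Big),\qquad Ee_{\mathcal L}\ge c\,\frac{\ell\,\pi(\ell)}n .$$

*Proof.* Take $y_0=\kappa/2$ and $\delta=\kappa/4$. Use $r=\lfloor\min(\ell,cn/K)\rfloor$ for the first bound, and $r=\lfloor\min(\ell,cn)\rfloor$ with (P1) for the second. In both cases the event in Theorem 3.4.1 has probability at least $1-e^{-1}$. □

### 3.5. Estimation algorithm

One additional step makes Mu's algorithm attain the bound for $K=1$.

1. Color the nodes at the level $\bar Y$ selected by Mu's criterion.
2. Among the contours of this level, choose the *most balanced* one, whose smaller side is largest. Let $\hat\theta_n$ be either of its sides.

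A graph search finds the clusters, and one pass through their tree gives the sizes of all sides. The cost is $O(n^2)$.

**Lemma 3.5.1.** *Assume RC-A and RC-B, and let $0<\delta\le2/5$. Mark the nodes with $d(s)>1$ independently, each with probability at least $1/2+\delta$. There is a function $Z$ of the marks with $EZ\le CnL_\delta$ and the following property. At any level at which the marked nodes are black in $U_1$ and white in $U_2$, the most balanced contour has error at most $CZ/n^2$.*

*Proof.* For a point $z\in U_1\cup U_2$ put $r=r(z)=\epsilon_0d(z)/20$. Let $G(z)$ be the event that $r\ge8$ and the following both exist:

- a marked circuit in $S(z,2r)$ surrounding $S(z,r)$;
- a marked path in $S(z,9r)$ from $S(z,r/4)$ to the outside of $S(z,8r)$.

If $r\ge8$ and $G(z)$ fails, planar duality gives an unmarked path of diameter at least $r/4$ in $S(z,10r)$. By (P3),
$$P(G(z)^c)\le Ce^{-cd(z)/L_\delta}.$$
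After enlarging $C$, this also holds for $r<8$.

On $G(z)$, all such circuits and paths belong to one marked component $D(z)$. If $G(z)$ and $G(z')$ hold and $\|z-z'\|\le r(z)/2$, then $r(z')\in[r(z)/2,2r(z)]$. The path of $z'$ then crosses the circuit of $z$, so $D(z)=D(z')$.

For a node $x\in U_i$, take the path $\gamma$ of RC-B. Set $t_0=0$ and $t_{j+1}=\min\{T,t_j+r(\gamma(t_j))/2\}$, stopping at $T$. Call $x$ *good* if all the events $G(\gamma(t_j))$ hold. A good node is surrounded by a circuit of $D(z_i)$ within $S(x,2r(x))$.

Observe that
$$d(\gamma(t))\ge\max\{d(x)-t,\ t/M\}\ge\frac{d(x)+t}{2M+1}.$$
All steps but the last therefore have length at least $cd(x)$, and $d(\gamma(t_j))\ge c(1+j)d(x)$. Summing over $j$ gives $P(x\text{ is not good})\le Ce^{-cd(x)/L_\delta}$ for $d(x)\ge L_\delta$, and this bound is trivial otherwise. Let $Z$ count all nodes of $V$ that are not good. By (2), $EZ\le CnL_\delta$.

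If $Z\ge\epsilon_0n^2/4$, the error bound is trivial. Otherwise each $U_i$ has more than $3\epsilon_0n^2/4$ good nodes. Then $D(z_1)$ is black and $D(z_2)$ is white, so some contour separates them.

Suppose a side $A$ of a contour at this level avoids $D(z_i)$ but contains a good node $x\in U_i$. Being connected, $A$ lies inside the circuit around $x$. Hence $A\subseteq U_i$ and $|A|\le\epsilon_0n^2/4$. This has two consequences.

- A contour separating $D(z_1)$ from $D(z_2)$ classifies every good node correctly. Its error is at most $Z/n^2$, and both its sides have more than $3\epsilon_0n^2/4$ nodes.
- Any other contour has a side that avoids both components. That side has at most $\epsilon_0n^2/4$ nodes, whether or not it contains a good node.

So the most balanced contour is of the first type. □

**Theorem 3.5.1.** *In model (1), under RC-A and RC-B,*
$$Ee(\hat\theta_n)\asymp Ee_1\asymp\min\big(1,\ \kappa^{-4/3}/n\big).$$
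*In particular, a consistent estimator with values in $\mathcal C_1$ exists if and only if $\kappa n^{3/4}\to\infty$.*

*Proof.* Corollary 3.4.1 gives the lower bounds. For the upper bound we may assume $\ell<n$. Among the nodes with $d(s)>1$, mark $s\in U_1$ if $\epsilon_s>-\eta\kappa$, and mark $s\in U_2$ if $\epsilon_s<\eta\kappa$. Lemma 3.5.1 applies with $\delta=c_0\eta\kappa$, simultaneously to all levels in $I=[\eta\kappa,(1-\eta)\kappa]$.

By (2), $E\bar Y=\kappa(\lambda(\theta_0)+O(1/n))$. Chebyshev's inequality gives $P(\bar Y\notin I)\le C(n\kappa)^{-2}\le C\ell/n$. Hence $Ee(\hat\theta_n)\le C\ell/n$. □

The same results measure what is lost by avoiding smoothing. For an integer bandwidth $w$, put $m=\lfloor n/w\rfloor$. Average the observations within each pixel of the $m\times m$ lattice, and draw the contours of these averages.

**Theorem 3.5.2.** *Assume RC-A, RC-B and standard normal noise, and let $1\le w\le\min(1/\kappa,cn)$. The best contour of the averages, and their most balanced contour at level $\bar Y$, both have expected error of order*
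$$\min\big(1,\ w^{-1/3}\kappa^{-4/3}/n\big).$$
*In particular, if $\kappa n\to\infty$, the choice $w=\lfloor1/\kappa\rfloor$ gives error of order $1/(\kappa n)$.*

*Proof.* The averages are independent normal variables with means in $[0,\kappa]$ and standard deviations in $[1/(2w),1/w]$. On the $m\times m$ lattice, Theorem 3.4.1 applies with $y_0=\kappa/2$ and $\delta=2w\kappa/5$.

Pixels of coarse nodes with $d>1$ lie in a single region. Marking their averaged noise as in the previous proof, Lemma 3.5.1 applies with $\delta=cw\kappa$. Both results give the order $\min(1,(w\kappa)^{-4/3}/m)$. Finally, $P(\bar Y\notin I)\le\min(1,C/(n\kappa))$, which is at most of this order. □

### 3.6. Sharpness for many contours

It remains to see whether $\mathcal L$ and $\mathcal C_K$ contain sets as good as the lower bounds permit. The sets constructed in this section may depend on $\theta_0$.

**Theorem 3.6.1.** *In model (1), under RC-A and RC-B, $Ee_{\mathcal L}\asymp\ell\pi(\ell)/n$. This is $\kappa^{-43/36+o(1)}/n$ if $n^{-3/4}\le\kappa\to0$, and $n^{-5/48+o(1)}$ if $\kappa\le n^{-3/4}$.*

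*Proof.* Only the upper bound remains. At level $\kappa/2$, let $A$ consist of the black clusters meeting $U_1$ and the white clusters contained in $U_1$. Call white the wrong color in $U_1$ and black the wrong color in $U_2$. The wrong color has probability at most $1/2-\delta$, where $\delta=c_0\kappa/2$.

A misclassified node $x$ has an arm of the wrong color to every integer distance $k<d(x)$. Let $q(k)$ be the probability of such an arm at density $1/2-\delta$. Then $q$ is decreasing and $q(k)\le\pi(k)$. For $k\ge4L_\delta$, independence and (P3) give $q(k)\le C\pi(L_\delta)e^{-ck/L_\delta}$. Summation by parts using (2), followed by (P1), yields
$$Ee(A)\le\frac Cn\Big(1+\sum_{k=1}^nq(k)\Big)\le\frac{C\ell\pi(\ell)}n .$$
The exponents follow from (P1). □

For $\mathcal C_K$ we need each node's own level. Let $F_x(k,R)$ be the event $F(k,R)$ centered at $x$, with the other nodes colored at level $Y_x$. Nodes outside $V$ receive independent noise.

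**Lemma 3.6.1.** *Let $1\le k\le R$. If $R<d(x)$ or $R\le\kappa^{-4/3}$, then $P(F_x(k,R))\le C/(kR)$.*

*Proof.* Let $p$ be the survival function of the noise evaluated at $\epsilon_x$, so that $p$ is uniform on $(0,1)$. Given $Y_x$, the other nodes of $S(x,R)$ are independently black with probabilities within $R^{-3/4}/2$ of $p$. Put
$$\delta=|p-\tfrac12|+R^{-3/4},\qquad u=R/L_\delta=\big(1+R^{3/4}|p-\tfrac12|\big)^{4/3}.$$

Truncate the four arms at distance $\max(1,k/(2u))$ and the two arms at distance $R/(2u)$. By (P2), the truncated event has conditional probability at most $C(u/k)(u/R)^{1/4}$. When $R/(2u)<2$, which includes the case $\delta>2/5$, we discard this event and the bound is trivial.

Independently, both colors must cross $S(x,R)\setminus S(x,R/2)$. If $|p-\frac12|\ge R^{-3/4}$, one color has probability at most $1/2-\delta/4$ throughout, so (P3) bounds the crossing probability by $Ce^{-cu}$. Otherwise $u$ is bounded and the same bound holds trivially. Therefore
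$$P(F_x(k,R))\le\frac{C}{kR^{1/4}}\int_0^1u^{5/4}e^{-cu}\,dp\le\frac{C}{kR^{1/4}}\,R^{-3/4}.$$
□

**Theorem 3.6.2.** *In model (1), assume RC-A and RC-B. For each integer $1\le r\le\ell$ there is a union $A$ of a random number $N$ of sides of contours with*
$$EN\le C\,\frac nr\log n,\qquad Ee(A)\le C\,\frac rn\log n .$$
*Consequently, $e_K=O_p\big(\min\{\ell/n,\ (\log n)^2/K\}\big)$ for $1\le K\le n$.*

*Proof.* The observations are almost surely distinct. For a node $x$, let $\Lambda_x$ be the component of $\{h=Y_x\}$ containing $x$. It consists of $x$ and at most six *strands* leaving $x$. These do not cross, and they either pair up into loops or end on $\partial Q$.

Collapsing each component of each level set to a point gives the contour tree [3], whose vertices we take to be all the $\Lambda_x$. Each edge splits $V$ into the two sides of a contour. The *branches* at $x$ are the components of $Q\setminus\Lambda_x$, and there are at most six.

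Let $\mathcal T$ be the smallest subtree containing all nodes with $d\le1$. These include the nodes of $\partial Q$. Call a branch *pendant* if its root $x$ is in $\mathcal T$ and it has no node of $\mathcal T$. Its *radius* is the largest distance from $x$ to one of its nodes. These nodes form a side of a contour and all have $d>1$, so they lie in a single $U_i$.

Let $A$ be the union of the pendant branches in $U_1$ of radius at least $r$. Errors occur only at nodes of $\mathcal T$ and in pendant branches of radius less than $r$. We bound both through three geometric facts.

(a) *If $x\in\mathcal T$ and $b=\lfloor d(x)\rfloor-2\ge1$, then $F_x(1,b)$ holds.* By minimality of $\mathcal T$, two branches at $x$ contain nodes with $d\le1$, so both leave $S(x,b)$. Hence some strand reaches $\partial S(x,b)$. The nodes along its two sides give a black and a white arm.

(b) *If $x$ roots a pendant branch of radius at least an integer $\rho\ge1$, then $F_x(1,\rho)$ holds.* The branch has no node of $\partial Q$. Its nodes are therefore the inside of a closed contour that passes next to $x$ at a level arbitrarily close to $Y_x$. The nodes bordering this contour give the two arms.

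(c) *If both hypotheses hold, then $F_x(\min(\rho,b),\max(\rho,b))$ holds.* Put $k=\min(\rho,b)$. Three branches reach $\partial S(x,k)$. The strands that do not reach it form loops inside the box. Each loop is bordered on the outside by a single branch, so deleting these loops merges none of the three branches. Each of the three then occupies a sector at $x$ between the remaining strands, and so at least three strands remain. Their number is even, since the color changes an even number of times around $x$ and loops remove strands in pairs. Thus at least four strands reach distance $k$, and the sectors between them contain four alternating arms. Facts (a) and (b) supply the two longer arms.

By Lemma 3.6.1, for integers $1\le\rho\le\ell$,
$$P(x\in\mathcal T)\le\frac C{1+d(x)},\qquad P(x\text{ roots a pendant branch of radius}\ge\rho)\le\frac C{\rho\,(1+d(x))}.$$
For $d(x)<3$, the first bound is trivial and the second follows from (b).

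By (2), $\sum_x(1+d(x))^{-1}\le Cn\log n$. So the expected number of nodes in $\mathcal T$ is at most $Cn\log n$, and the expected number of pendant branches of radius at least $\rho$ is at most $Cn\log n/\rho$. This bounds $EN$. A branch with radius in $[2^j,2^{j+1})$ has at most $16\cdot4^j$ nodes, whence
$$n^2Ee(A)\le Cn\log n\Big(1+\sum_{j\ge0:\,2^j<r}2^j\Big)\le Cnr\log n .$$

For the last claim, fix $v\ge1$ and take $r=\lceil Cvn\log n/K\rceil$. If $r\le\ell$, Markov's inequality gives $N\le K$ and $e(A)\le Cv^2(\log n)^2/K$ with probability at least $1-2/v$. If $r>\ell$, then $\ell/n\le Cv\log n/K$. In either case $e_K\le e_1=O_p(\ell/n)$ by Theorem 3.5.1, and the claim follows. □

## 4. NUMERIC COMPARISON

Let the noise be standard normal, let $\theta_0$ satisfy RC-A and RC-B, and let $\kappa=n^{-a}$ with $0<a\le3/4$. Table 4.1 lists the exponent $b$ in the expected error $n^{-b+o(1)}$. The entries are computed from Theorems 3.5.1, 3.6.1 and 3.5.2.

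Table 4.1. Error Exponents

| | General $a$ | $a=1/2$ | $a=3/4$ |
|---|---|---|---|
| Best single contour of the raw data | $1-4a/3$ | $1/3$ | $0$ |
| Best union of clusters of one level | $1-43a/36$ | $29/72$ | $5/48$ |
| Most balanced contour after averaging, $w=\lfloor1/\kappa\rfloor$ | $1-a$ | $1/2$ | $1/4$ |

The first two rows use knowledge of $\theta_0$, while the third uses only the data and $\kappa$. The third is nevertheless polynomially more accurate throughout this range.

## 5. CONCLUDING REMARKS

For regular regions, Mu's algorithm can be made consistent with its level and its $O(n^2)$ cost unchanged, provided $\kappa n^{3/4}\to\infty$. The repaired algorithm has error of order $\min(1,\kappa^{-4/3}/n)$. No choice of a bounded number of contours of the raw data improves this by more than a constant, for any region satisfying RC-A. Reducing the order of the error requires far more than $n/\ell$ contours.

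A factor $\log^2n$ remains between our bounds for general $K$. The results are proved for independent noise and the six-neighbor triangulation. Independent noise satisfies the assumptions of [10], so the lower bounds limit what can be guaranteed under those assumptions. We do not determine the rates for correlated noise or for other rules of connectivity.
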